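# Learning Forces Reconstruction: Exact Distortion-Loss Bounds for Linear Regression with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—One code can serve both linear regression and data reconstruction. This paper asks whether a code can serve the first task without serving the second. Gaussian responses pass through an arbitrary encoder, and a server that holds the covariates fits a regression. There are three contributions. i) The largest distortion compatible with a given excess generalization error is found exactly, provided that the signal-to-noise ratio (SNR) used for reconstruction exceeds the one used for regression by an explicit factor, which is at most 3/2. ii) For one covariate, all universal linear lower bounds on the reconstruction gain in terms of inverse regression losses are characterized by a moment condition. iii) For unbiased learners, the bounds hold at every blocklength, with a decoder that uses the learner as a black box.**

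***Index Terms*—Source coding, side information, linear regression, generalization error, reconstruction attacks, Hermite expansion.**

## I. Introduction

A server that holds the covariates of a data set often needs the responses only to fit a model. Goal-oriented communication suggests conveying the model and leaving the individual responses out. An encoder that sees the covariates can simply send the fitted coefficients. An encoder that does not see them must send a message that works with whichever covariates the server holds, and it is unclear how much of the data can then be left out.

Learning from compressed responses was formalized by Raginsky [1]. For Gaussian linear regression, Wei, Dupraz and Mary [2] showed that one code attains both the Wyner-Ziv function [3] and the minimum asymptotic generalization error, so the two tasks do not compete. Polynomial regression is treated in [4], and the rate needed for parameter estimation is studied in [5]–[7]. These results do not say whether a good regression code *must* be a good reconstruction code, since even a long message can be useless for reconstruction.

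The closest results come from data privacy. Dinur and Nissim [8] reconstruct a binary database from many accurate inner products, and [9] does so from $\Omega(n)$ fitted regressions. For two parties, [10], [11] show that estimating one inner product accurately violates differential privacy. These results hold up to constant or logarithmic factors, and they use accuracy on queries drawn independently of the data. A regression code need only work for covariates correlated with the data, and a code based on binning does fail on independent ones. Mean squared error as a measure of privacy is studied in [12].

In this paper, we determine how much reconstruction is forced by regression. Consider one covariate, and suppose that the expected generalization error is $\sigma^2(1+(2+\kappa)/n)$ near a source of SNR $t$, where $\kappa=0$ corresponds to uncoded data. For a server with side information of SNR $s\ge 3t/2$, we show that the largest possible distortion is

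$$\frac{\sigma_X^2}{1+s+\kappa^{-1}\min\{1,\ s/(2t)\}}. \tag{1}$$

Thus, from 3 dB above its design point, every regression code reconstructs at least as well as a Gaussian test channel with noise variance $\kappa\sigma_X^2$. Below 3 dB, more can be concealed by hiding the data in a random subspace. With several covariates, a third regime appears, and the bounds are nearly tight even at $s=t$. The exact value in a window above $s=t$ remains open.

The decoder feeds the learner with degraded copies of its own side information and averages the gradient of the fitted slope. Its analysis uses the Hermite calculation behind the reverse Poincaré inequality [13] and the integration by parts behind the van Trees inequality [14]. The matching encoder uses noise orthogonal to the data, an idea that appears in statistical disclosure control [15] and is related to the use of joint types in [5].

Section II states the problem. Section III gives the asymptotic results. Section IV proves the finite-blocklength bound on which their converse parts rest, and Section V evaluates the formulas.

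## II. Problem statement

Bold letters denote sequences of $n$ samples, $|\cdot|$ is the Euclidean norm, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. The Hermite polynomials $H_k$ are orthonormal for $\mathcal N(0,1)$.

### A. Source definitions

Let $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and

$$X=\beta_0+\beta^TY+N, \tag{2}$$

where $N\sim\mathcal N(0,\sigma^2)$ is independent of $Y$ and $\beta\neq0$. The model of [2] has $d=1$. A source is a pair $\mathcal S=(\beta_0,K)$, where $K\succ0$ is the covariance matrix of $(X,Y)$. Its SNR is $t=\beta^T\Sigma\beta/\sigma^2$, so that $\sigma_X^2=(1+t)\sigma^2$. Distances between parameters are taken in the maximum norm.

### B. Coding scheme for linear regression

The training data $(\boldsymbol X,\boldsymbol Y)$ are $n$ i.i.d. samples of the source.

**Definition 1.** *An encoder $e=(e_n)$ is a sequence of possibly randomized maps from $\boldsymbol X$ to a message $W$ in a standard Borel space. A learner is a sequence of maps $(W,\boldsymbol Y)\mapsto(\hat\beta_0,\hat\beta)$. Both may be tuned to a nominal source, but neither knows the actual source.*

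No rate constraint is imposed, so our converses apply to codes of every rate. The generalization error is

$$L=\sigma^2+(\hat\beta_0-\beta_0)^2+|\Sigma^{1/2}(\hat\beta-\beta)|^2 .$$

Least squares on uncoded data gives $\mathbb EL-\sigma^2\sim(d+1)\sigma^2/n$. We therefore measure the cost of coding by

$$\kappa_n(\mathcal S)=\frac n{\sigma^2}\,(\mathbb EL-\sigma^2)-(d+1). \tag{3}$$

**Definition 2.** *The loss of $e$ at $\mathcal S$ is the local minimax value*

$$\kappa(e,\mathcal S)=\inf_{\text{learners}}\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|\mathcal S'-\mathcal S\|\le\eta}\kappa_n(\mathcal S').$$

### C. Data reconstruction

Let $\boldsymbol x=(\boldsymbol X-\beta_0\boldsymbol 1)/\sigma_X$. As usual in rate-distortion theory, the reconstructing decoder knows the source parameters. Covariates of SNR $s$ are then equivalent to

$$\boldsymbol y'=\sqrt s\,\boldsymbol x+\boldsymbol z', \tag{4}$$

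where $\boldsymbol z'\sim\mathcal N(0,I_n)$ is independent of $(\boldsymbol x,W)$. The normalized distortion is

$$D_n(s)=\tfrac1n\,\mathbb E\big|\boldsymbol x-\mathbb E[\boldsymbol x\mid W,\boldsymbol y']\big|^2 .$$

It also depends on the parameters $(\beta_0,\sigma_X^2)$ of the law of $X$.

**Definition 3.** *The distortion maintained by $e$ is $D(e,s)=\lim_{\eta\downarrow0}\limsup_n\inf D_n(s)$, where the infimum is over the pairs $(\beta_0,\sigma_X^2)$ within $\eta$ of the nominal pair. The reconstruction gain of $e$ is*

$$\Gamma(e,s)=\frac1{D(e,s)}-1-s\ \in[0,\infty]. \tag{5}$$

An empty message has gain $0$. The test channel $X+\Phi$ with $\Phi\sim\mathcal N(0,\sigma_\phi^2)$ has gain $\sigma_X^2/\sigma_\phi^2$ at every $s$.

**Definition 4.** *For a nominal source $\mathcal S$ and $\kappa>0$, let*

$$\Gamma^\star(\kappa,s)=\inf\{\Gamma(e,s):\kappa(e,\mathcal S)\le\kappa\}.$$

*The distortion-loss function is $\sigma_X^2/(1+s+\Gamma^\star(\kappa,s))$.*

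We take $s\ge t$, so the reconstructing server is at least as well informed as the one for which the code was designed.

## III. Asymptotic bounds on the distortion-loss function

### A. Main result

**Theorem 1.** *Let $m=(d-1)(1+t)$ and $p=s/t-1$. For every $\kappa>0$,*

$$\kappa\,\Gamma^\star(\kappa,s)=\begin{cases} m+1, & p\ge\frac1{m+1},\\[4pt] \big(\sqrt p+\sqrt{m(1-p)}\big)^2, & \frac1{4m+1}<p<\frac1{m+1},\\[4pt] (1+p)\big(m+\frac12\big), & \frac1{4m+2}\le p\le\frac1{4m+1}.\end{cases} \tag{6}$$

*For $0\le p<\frac1{4m+2}$, we have $m\le\kappa\,\Gamma^\star(\kappa,s)\le m+\frac34$.*

For $d=1$ we have $m=0$, and (6) gives (1). The first regime is approached by additive noise and the third by a random subspace. The second uses both.

### B. Proof of Theorem 1: Achievability scheme

Fix $a,b>0$. Write $\boldsymbol X=\bar X\boldsymbol 1+\varsigma\boldsymbol w$, where $\bar X$ is the sample mean, $\varsigma>0$ and $|\boldsymbol w|=1$. Let $\mathcal H=\{\boldsymbol 1,\boldsymbol w\}^\perp$, which has dimension $n'=n-2$.

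The encoder draws a uniform subspace $\mathcal V_0\subset\mathcal H$ of dimension $\delta n'=\lfloor n'/(1+b)\rfloor$, and then a uniform unit vector $\boldsymbol v\in\mathcal V_0$. It sends

$$W=(\bar X,\varsigma,\boldsymbol u,\mathcal V),\qquad \boldsymbol u=\boldsymbol w+\boldsymbol v/\sqrt a,\qquad \mathcal V=\mathbb R\boldsymbol w\oplus\mathcal V_0 .$$

We show that

$$\Gamma(e,s)\le a+bs,\qquad \kappa(e,\mathcal S)\le\frac1{a+2bt}+\frac m{a+bt}. \tag{7}$$

*Distortion.* By rotational invariance, the law of $\boldsymbol w$ given $W$ is invariant under the orthogonal maps of $\mathcal V$ that fix $\boldsymbol u$. The likelihood of $\boldsymbol y'$ depends on $\boldsymbol w$ only through $\langle\boldsymbol w,P_{\mathcal V}\boldsymbol y'\rangle$. Hence $\mathbb E[\boldsymbol w\mid W,\boldsymbol y']$ lies in the span of $\boldsymbol u$ and $P_{\mathcal V}\boldsymbol y'$.

In probability, $\varsigma^2/(n\sigma_X^2)\to1$, and the Gram matrix of $(\boldsymbol w,\boldsymbol v,P_{\mathcal V}\boldsymbol z'/\sqrt n)$ tends to $\mathrm{diag}(1,1,1/(1+b))$. The squared distance from $\boldsymbol w$ to the above span therefore tends to $1/(1+a+(1+b)s)$. Since $D_n(s)$ does not depend on $(\beta_0,\sigma_X^2)$ for this encoder, Fatou's lemma gives the first bound in (7).

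*Learner.* Let $\boldsymbol Y_c$ be the centered $n\times d$ covariate matrix, and set

$$G=\boldsymbol Y_c^T\boldsymbol Y_c,\qquad Q=\boldsymbol Y_cG^{-1/2},\qquad r=Q^T\boldsymbol w .$$

The uncoded least squares slope is $\varsigma G^{-1/2}r$. The server can compute

$$r_1=Q^T\boldsymbol u=r+\varepsilon,\qquad R=\frac{Q^TP_{\mathcal V}Q-\delta I}{1-\delta}=rr^T+\Xi,$$

where $\varepsilon=Q^T\boldsymbol v/\sqrt a$, $\Xi=Q^TP_0Q/(1-\delta)$ and $P_0=P_{\mathcal V_0}-\delta P_{\mathcal H}$.

For the nominal source, let $\rho=\Sigma^{1/2}\beta/\sigma_X$, so that $|\rho|^2=t/(1+t)$. Put

$$\Pi=\frac{\rho\rho^T}{|\rho|^2},\qquad \Omega=\frac{2bt}{a+2bt}\,\Pi+\frac{bt}{a+bt}\,(I-\Pi).$$

The learner computes

$$\hat r=r_1+\Omega(I+\Pi)^{-1}(R-r_1r_1^T)\frac{\rho}{|\rho|^2}, \tag{8}$$

and outputs $\hat\beta=\varsigma G^{-1/2}\hat r$ and $\hat\beta_0=\bar X-\hat\beta^T\bar Y$.

*Loss.* Condition on the training data, and let $M=Q^TP_{\mathcal H}Q=I-rr^T$. Both $\varepsilon$ and $\Xi$ are centered. They are uncorrelated by the symmetry $\boldsymbol v\mapsto-\boldsymbol v$.

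On $\mathcal H$, the matrix $P_0$ is traceless and its law is invariant under orthogonal conjugation. This determines its covariance up to a factor, which is fixed by the variance $2\delta(1-\delta)/(n'+2)$ of a Beta-distributed diagonal entry of $P_{\mathcal V_0}$. Thus, for $f,g\in\mathcal H$,

$$\mathbb E(f^TP_0g)^2=\frac{n'\delta(1-\delta)}{(n'-1)(n'+2)}\Big(|f|^2|g|^2+\big(1-\tfrac2{n'}\big)\langle f,g\rangle^2\Big).$$

Uniformly in the data, we have $\mathbb E|\varepsilon|^4=O(n^{-2})$ and

$$n\,\mathbb C\mathrm{ov}(\varepsilon)=\frac Ma+O(n^{-1}),\qquad n\,\mathbb C\mathrm{ov}(\Xi\rho)=\frac{(\rho^TM\rho)M+M\rho\rho^TM}b+O(n^{-1}). \tag{9}$$

By (8), $\hat r-r=\ell+O(|\varepsilon|^2)$, where $\ell$ is linear in $(\varepsilon,\Xi)$ with coefficients affine in $r$. Hence $n\,\mathbb E|\ell|^2=F(r)+O(1/n)$ for a polynomial $F$. When $r=\rho$,

$$\ell=(I-\Omega)\varepsilon+\Omega\zeta,\qquad \zeta=(I+\Pi)^{-1}\Xi\rho/|\rho|^2 .$$

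By (9), the limiting variances of $\sqrt n\,\varepsilon$ and $\sqrt n\,\zeta$ along $\rho$ are $\frac1{a(1+t)}$ and $\frac1{2bt(1+t)}$. In each orthogonal direction they are $\frac1a$ and $\frac1{bt}$. The matrix $\Omega$ applies inverse-variance weights, so

$$F(\rho)=\frac1{(1+t)(a+2bt)}+\frac{d-1}{a+bt}.$$

Now average over data from a source $\mathcal S'$, whose parameters we mark with primes. By standard Wishart moment bounds, $r\to\rho'$ and $\varsigma\Sigma'^{1/2}G^{-1/2}\to\sigma_X'I$ in every $L^q$, $q<\infty$, uniformly near $\mathcal S$. Since $\ell$ is centered given the data, its contribution is orthogonal to the least squares error. Therefore

$$n\,\mathbb E|\Sigma'^{1/2}(\hat\beta-\beta')|^2\to d\sigma'^2+\sigma_X'^2F(\rho').$$

Moreover, $\hat\beta_0-\beta_0'=\bar N-(\hat\beta-\beta')^T\bar Y$, and $\bar Y$ is independent of $(\hat\beta,\bar N)$. Hence $n\,\mathbb E(\hat\beta_0-\beta_0')^2\to\sigma'^2$. It follows that $\kappa_n(\mathcal S')\to(1+t')F(\rho')$ uniformly near $\mathcal S$, and continuity gives the second bound in (7).

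*Choice of parameters.* Let $\omega=bt/(a+bt)\in(0,1)$, and scale $(a,b)$ so that the loss bound in (7) equals $\kappa$. Multiplying the two bounds gives

$$\kappa\,\Gamma^\star(\kappa,s)\le(1+p\omega)\Big(m+\frac1{1+\omega}\Big).$$

The three values in (6) follow from $\omega\to0$, from $1+\omega=\sqrt{(1-p)/(mp)}$, and from $\omega\to1$. For $p<1/(4m+2)$, the last choice gives at most $m+3/4$. ∎

### C. Proof of Theorem 1: Converse

Consider sources $\mathcal S_1,\dots,\mathcal S_l$ with a common law of $X$ and SNRs $t_i\le s$. Let $\tau_i=t_i/s$ and $m_i=(d-1)(1+t_i)$. We call weights $A_i,B_i\ge0$ *admissible* if

$$\sum_{i=1}^l\tau_i^k\big((k+1)A_i+B_i\big)\le1\qquad\text{for all integers }k\ge0. \tag{10}$$

The next result is proved in Section IV.

**Theorem 2.** *Suppose that the weights are admissible and that $\kappa(e,\mathcal S_i)\le\kappa_i$, with $\kappa_i>0$. Then*

$$\Gamma(e,s)\ \ge\ \Lambda:=\sum_{i=1}^l\frac{\big(\sqrt{A_i}+\sqrt{m_iB_i}\big)^2}{\kappa_i}. \tag{11}$$

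For $l=1$, condition (10) reads $(k+1)A+B\le(1+p)^k$. The following choices satisfy it by Bernoulli's inequality.

- In the first regime, take $A=1/(m+1)\le p$ and $B=1-A$.
- In the second regime, take $A=p$ and $B=1-p$.
- In the third regime, take $A=(1+p)/(4m+2)$ and $B=4mA$. Then $(k+1)A+B=1+p+(k-1)A$, and $p\le A\le p(1+p)$.
- In the remaining window, take $A=0$ and $B=1$.

Substituting them in (11) gives the lower bounds of Theorem 1. ∎

### D. On the relation between loss and distortion

Let $c(\tau)=\sup_{k\ge0}(k+1)\tau^k$, which is finite for $\tau<1$. The weights $(A,B)=(1/c(\tau),0)$ and $(0,1)$ are admissible. Letting $\kappa_1\downarrow0$ in Theorem 2 gives the following.

**Corollary 1.** *If $\kappa(e,\mathcal S)=0$, then $D(e,s)=0$ for every $s>t$. For $d\ge2$, this also holds at $s=t$.*

Learning $d+1$ coefficients with full efficiency thus forces the encoder to disclose all $n$ responses, up to vanishing mean squared error. For one covariate, condition (10) cannot be relaxed.

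**Theorem 3.** *Let $d=1$, $\tau_1,\dots,\tau_l\in(0,1]$ and $A_1,\dots,A_l\ge0$. The following are equivalent.*

*(a) For every $s>0$, all sources $\mathcal S_i$ of SNR $\tau_is$ with a common law of $X$, and all $\kappa_i>0$, every encoder with $\kappa(e,\mathcal S_i)\le\kappa_i$ satisfies $\Gamma(e,s)\ge\sum_iA_i/\kappa_i$.*

*(b) $\sum_iA_i\tau_i^k\le1/(k+1)$ for all integers $k\ge0$.*

*Proof:* Theorem 2 shows that (b) implies (a). Assume (a) and fix $k$. Put $q=s/(1+s)$ and $q_i=\tau_is/(1+\tau_is)$. Let $\mathcal S_i$ have standard marginals and slope $\sqrt{q_i}$.

Take a smooth compactly supported function $h=\sum_jh_jH_j$ with $h_{k+1}\ne0$, and $\epsilon>0$ with $|\epsilon h|\le1/2$. The encoder sends conditionally independent signs $V_1,\dots,V_n$ with $\mathbb E[V_j\mid\boldsymbol X]=\epsilon h(X_j)$. It also sends a message $J$ containing the sample mean and variance of $\boldsymbol X$, clipped to $[-n,n]$ and rounded to multiples of $1/n$. Below, $o(1)$ refers to $\epsilon\to0$.

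*Loss.* The moment $\mu=\mathbb E[h(X)H_{k+1}(Y)]$ is a smooth function of $(\beta_0,\sigma_X^2,\sigma_Y^2,\beta)$. For standard marginals it equals $h_{k+1}\beta^{k+1}$. By the implicit function theorem, near $\mathcal S_i$ the slope is a smooth function of $(\beta_0,\sigma_X^2,\sigma_Y^2,\mu)$. At $\mathcal S_i$, its derivative in $\mu$ is $1/((k+1)h_{k+1}q_i^{k/2})$. Extend this function smoothly with compact support.

The learner evaluates it at $J$, the sample variance of $\boldsymbol Y$, and

$$\hat\mu=\frac1{n\epsilon}\sum_jV_jH_{k+1}(Y_j).$$

It takes the transmitted mean as $\hat\beta_0$. All four arguments have error $O(n^{-1/2})$ in $L^4$, uniformly near $\mathcal S_i$, and only the last error depends on $\epsilon$. The estimate $\hat\mu$ is unbiased, with variance at most $\mathbb E[H_{k+1}(Y)^2]/(n\epsilon^2)$. Since $\sigma^2=1-q_i$, a Taylor expansion gives

$$\kappa(e,\mathcal S_i)\le\frac{1+o(1)}{\epsilon^2(k+1)^2h_{k+1}^2(1-q_i)q_i^k}. \tag{12}$$

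*Distortion.* First omit $J$. The distortion is then a single-letter quantity, continuous in $(\beta_0,\sigma_X^2)$. Since $V$ is binary, it equals

$$\frac1{1+s}-\mathbb E\,\frac{\mathbb C\mathrm{ov}(x,V\mid y')^2}{\mathrm{Var}(V\mid y')}.$$

At the nominal parameters, Gaussian integration by parts gives $\mathbb C\mathrm{ov}(x,V\mid y')=\epsilon\,\mathbb E[h'(x)\mid y']/(1+s)$. Also, $\mathrm{Var}(V\mid y')=1-O(\epsilon^2)$ and $\mathbb E\big[\mathbb E[h'(x)\mid y']^2\big]=\sum_{j\ge1}jh_j^2q^{j-1}$.

Adding $J$ does not change the limit. Given $(\boldsymbol V,\boldsymbol y')$, the coordinates of $\boldsymbol x$ are independent, and each has a density at most three times a Gaussian density of variance at most one. The conditionally centered vector $\tilde{\boldsymbol x}$ therefore satisfies

$$\mathbb E\big[e^{\langle\lambda,\tilde{\boldsymbol x}\rangle}\mid\boldsymbol V,\boldsymbol y'\big]\le e^{c_0|\lambda|^2}\qquad\text{for all }\lambda\in\mathbb R^n,$$

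with an absolute constant $c_0$. By Jensen's inequality, further conditioning on an event of probability $\pi$ moves the mean by a squared norm of at most $4c_0\ln(1/\pi)$. As $J$ takes polynomially many values, it lowers $D_n(s)$ by $O(n^{-1}\ln n)$. Hence

$$\Gamma(e,s)=\epsilon^2(1+o(1))\sum_{j\ge1}jh_j^2q^{j-1}. \tag{13}$$

Insert (12) and (13) in (a). Let $\epsilon\to0$, and then let $h\to H_{k+1}$ in Gaussian $L^2$. Since $jq^{j-1}$ is bounded in $j$, we obtain

$$(k+1)\sum_iA_i(1-q_i)(q_i/q)^k\le1 .$$

Letting $s\to0$ gives (b). ∎

For $d=1$, the infimum of $\kappa\,\Gamma^\star(\kappa,t/\tau)$ over all sources and all $\kappa$ is therefore exactly $1/c(\tau)$. Since $c(\tau)\ge3\tau^2>2\tau$ for $\tau>2/3$, the factor $3/2$ in the range of (1) cannot be lowered. At $s=t$ the infimum is zero, in contrast with the case $d\ge2$.

## IV. Non-asymptotic bound on the distortion-loss function

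### A. Definitions

Fix a source with $\tau=t/s\le1$ and a learner with finite expected generalization error. Choose $g_1=\beta/(\sigma\sqrt t)$ and $g_2,\dots,g_d$ such that $g_i^T\Sigma g_j=1\{i=j\}$. Locally, this choice can be made smooth in $\mathcal S$. For one sample, set

$$\nu=N/\sigma,\qquad y=\sqrt{1+t}\,g_1^TY,\qquad z_1=y-\sqrt t\,x,\qquad z_j=g_j^TY\quad(j\ge2).$$

Then $x,z_1,\dots,z_d$ are independent standard Gaussian variables, and

$$\nu=\sqrt{1+t}\,(x-\gamma y),\qquad \gamma=\sqrt t/(1+t). \tag{14}$$

The normalized errors of the learner are

$$T_0=\frac{\sqrt n}\sigma(\hat\beta_0-\beta_0),\qquad T_j=\frac{\sqrt n}\sigma\, g_j^T\Sigma(\hat\beta-\beta)\quad(1\le j\le d),$$

so that $\kappa_n=\sum_{j=0}^d(\mathbb ET_j^2-1)$. We compare them with the unit-variance statistics

$$\Psi_0=\langle\boldsymbol 1,\boldsymbol\nu\rangle/\sqrt n,\qquad \Psi_j=\langle\boldsymbol Yg_j,\boldsymbol\nu\rangle/\sqrt n,$$

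and write $\Delta_j=T_j-\Psi_j$.

The reconstructing decoder generates covariates from its own side information. With fresh independent vectors $\boldsymbol\xi_j\sim\mathcal N(0,I_n)$, it sets

$$\boldsymbol y=\sqrt\tau\,\boldsymbol y'+\sqrt{1-\tau}\,\boldsymbol\xi_1,\qquad \boldsymbol z_j=\boldsymbol\xi_j\quad(j\ge2). \tag{15}$$

These vectors determine $\boldsymbol Y$. Since $\boldsymbol z_1=\sqrt\tau\boldsymbol z'+\sqrt{1-\tau}\boldsymbol\xi_1$, the triple $(\boldsymbol X,W,\boldsymbol Y)$ has exactly its training distribution. The decoder runs the learner on $(W,\boldsymbol Y)$ and averages over the $\boldsymbol\xi_j$:

$$\begin{aligned}\boldsymbol u_1&=\sqrt{\tfrac n{1-\tau}}\;\mathbb E_\xi[\boldsymbol\xi_1T_1]+2\gamma\sqrt\tau\,\boldsymbol y' &&(\text{if }\tau<1),\\ \boldsymbol u_j&=\sqrt{\tfrac n{1+t}}\;\mathbb E_\xi[\boldsymbol\xi_jT_j]+\gamma\sqrt\tau\,\boldsymbol y' &&(j\ge2).\end{aligned} \tag{16}$$

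These vectors are functions of $(W,\boldsymbol y')$.

For several sources, let $\boldsymbol u_{ij}$ be the vector $\boldsymbol u_j$ built from $\mathcal S_i$ and its learner. Given admissible weights and $\kappa_i>0$, put

$$\alpha_{i1}=A_i,\qquad \alpha_{ij}=\frac{B_i(1+t_i)}{d-1}\quad(j\ge2),$$

$$C_i=\sum_j\sqrt{\alpha_{ij}}=\sqrt{A_i}+\sqrt{m_iB_i},\qquad \lambda_{ij}=\frac{C_i\sqrt{\alpha_{ij}}}{\kappa_i}.$$

Then $\sum_{i,j}\lambda_{ij}=\Lambda$. Pairs with $\alpha_{ij}=0$ are omitted from all sums. This includes $(i,1)$ when $\tau_i=1$, since (10) then forces $A_i=0$. The reconstruction is

$$\hat{\boldsymbol x}=\frac{\sqrt s\,\boldsymbol y'+\sum_{i,j}\lambda_{ij}\boldsymbol u_{ij}}{1+s+\Lambda}. \tag{17}$$

Finally, the bias of a learner is the function $\mathcal S\mapsto\mathbb E_{\mathcal S}(\hat\beta_0,\hat\beta)-(\beta_0,\beta)$. A *bias term* is a linear combination of first partial derivatives of the biases at the sources considered, with coefficients that are locally smooth in those sources and independent of $n$. For random vectors, we write $(\boldsymbol f,\boldsymbol g)=\frac1n\mathbb E\langle\boldsymbol f,\boldsymbol g\rangle$ and $\|\boldsymbol f\|^2=(\boldsymbol f,\boldsymbol f)$.

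### B. Main result

**Theorem 4.** *Fix $n$, an encoder, sources $\mathcal S_i$ as in Section III-C, and admissible weights. Suppose that the $i$-th learner satisfies $\kappa_n(\mathcal S_i)\le\kappa_i$. Then*

$$D_n(s)\le\|\boldsymbol x-\hat{\boldsymbol x}\|^2\le\frac1{1+s+\Lambda}+\text{a bias term}. \tag{18}$$

*The bias term vanishes if each learner is unbiased near its source.*

The proof uses two lemmas about a single source. For a quadratic form $q$ in $(x,z_1,\dots,z_d)$, let $S_q$ be $n^{-1/2}$ times the sum of $q-\mathbb Eq$ over the samples.

**Lemma 1.** *For $j\ge1$, $\mathbb E[\Delta_jS_q]$ is a bias term. Moreover, $\sum_{j=1}^d\mathbb E\Delta_j^2$ is at most $\kappa_n$ plus a bias term.*

*Proof:* Gaussian likelihood ratios are locally continuously differentiable in $L^2$, and the encoder does not depend on the source. The mean of a square-integrable estimator is therefore continuously differentiable, and its derivative is its covariance with the score.

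Every $q-\mathbb Eq$ is the one-sample score of a directional derivative $\partial_q$ in $K$, with $\beta_0$ fixed. Hence

$$\mathbb E[T_jS_q]=\sigma^{-1}g_j^T\Sigma\,\partial_q\mathbb E\hat\beta .$$

Differentiating the identity $\mathbb E[Y(X-\beta_0-\beta^TY)]=0$ gives $\mathbb E[YNq]=\Sigma\,\partial_q\beta$, so

$$\mathbb E[\Psi_jS_q]=\sigma^{-1}g_j^T\Sigma\,\partial_q\beta .$$

Subtracting proves the first claim.

The score for $\beta_0$ is $N/\sigma^2$, so $\mathbb E[\Delta_0\Psi_0]=\partial_{\beta_0}\mathbb E\hat\beta_0-1$ is also a bias term. Each $\Psi_j$ with $j\ge1$ has the form $S_q$. The second claim now follows from

$$\sum_{j=0}^d\mathbb E\Delta_j^2=\kappa_n-2\sum_{j=0}^d\mathbb E[\Delta_j\Psi_j].\qquad∎$$

For a function of $(\boldsymbol x,W,\boldsymbol z')$, a superscript $[k]$ denotes its component of Hermite degree $k$ in $\boldsymbol z'$. Components of different degrees are orthogonal.

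**Lemma 2.** *Let $\boldsymbol\phi_j=\boldsymbol u_j-\boldsymbol x$. Then $(\boldsymbol\phi_j,\boldsymbol x)$ and $(\boldsymbol\phi_j,\boldsymbol z')$ are bias terms. Moreover, there are $v_{jk}\ge0$ with $\sum_kv_{jk}\le\mathbb E\Delta_j^2$ such that*

$$\|\boldsymbol\phi_j^{[k]}\|^2=\chi_{jk}v_{jk},\qquad \chi_{1k}=(k+1)\tau^k,\qquad \chi_{jk}=\frac{\tau^k}{1+t}\quad(j\ge2). \tag{19}$$

*Proof:* By (14),

$$\sqrt n\,\Psi_1=\langle\boldsymbol y,\boldsymbol x-\gamma\boldsymbol y\rangle,\qquad \sqrt n\,\Psi_j=\sqrt{1+t}\,\langle\boldsymbol z_j,\boldsymbol x-\gamma\boldsymbol y\rangle\quad(j\ge2).$$

With (15), it follows that replacing $T_j$ by $\Psi_j$ in (16) gives exactly $\boldsymbol x$. Thus

$$\boldsymbol\phi_1=\sqrt{\tfrac n{1-\tau}}\,\mathbb E_\xi[\boldsymbol\xi_1\Delta_1],\qquad \boldsymbol\phi_j=\sqrt{\tfrac n{1+t}}\,\mathbb E_\xi[\boldsymbol\xi_j\Delta_j]\quad(j\ge2). \tag{20}$$

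In each coordinate, the conditional means of $\xi_1$, $z'$ and $\xi_1z'$ given $z_1$ are $\sqrt{1-\tau}\,z_1$, $\sqrt\tau\,z_1$ and $\sqrt{\tau(1-\tau)}\,(z_1^2-1)$. Therefore

$$(\boldsymbol\phi_1,\boldsymbol x)=\mathbb E[\Delta_1S_{xz_1}],\qquad (\boldsymbol\phi_1,\boldsymbol z')=\sqrt\tau\,\mathbb E[\Delta_1S_{z_1^2}],$$

and, for $j\ge2$,

$$(\boldsymbol\phi_j,\boldsymbol x)=\frac{\mathbb E[\Delta_jS_{xz_j}]}{\sqrt{1+t}},\qquad (\boldsymbol\phi_j,\boldsymbol z')=\frac{\sqrt\tau\,\mathbb E[\Delta_jS_{z_1z_j}]}{\sqrt{1+t}}.$$

These are bias terms by Lemma 1.

For a multi-index $\mu\in\mathbb N^n$ of total degree $|\mu|$, let $H_\mu$ be the product Hermite polynomial. Let $1_i$ be the $i$-th unit multi-index. Mehler's formula and Gaussian integration by parts give

$$\begin{aligned}\mathbb E_\xi H_\mu(\boldsymbol z_1)&=\tau^{|\mu|/2}H_\mu(\boldsymbol z'),\\ \mathbb E_\xi[\xi_{1,i}H_\mu(\boldsymbol z_1)]&=\sqrt{(1-\tau)\mu_i}\;\tau^{(|\mu|-1)/2}H_{\mu-1_i}(\boldsymbol z').\end{aligned} \tag{21}$$

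The maps in (20) are bounded on $L^2$ by Bessel's inequality, so they can be applied term by term. Expand

$$\mathbb E[\Delta_1\mid\boldsymbol x,W,\boldsymbol z_1]=\sum_\mu c_\mu(\boldsymbol x,W)H_\mu(\boldsymbol z_1).$$

The second identity in (21) yields

$$\|\boldsymbol\phi_1^{[k]}\|^2=\tau^k\sum_{|\mu|=k+1}\sum_{i=1}^n\mu_i\,\mathbb Ec_\mu^2=(k+1)\tau^k\sum_{|\mu|=k+1}\mathbb Ec_\mu^2 .$$

This proves (19) for $j=1$.

For $j\ge2$, let $\boldsymbol f=\mathbb E[\boldsymbol z_j\Delta_j\mid\boldsymbol x,W,\boldsymbol z_1]$. Bessel's inequality gives $\mathbb E|\boldsymbol f|^2\le\mathbb E\Delta_j^2$. Let $v_{jk}$ be the expected squared Euclidean norm of the degree-$k$ component of $\boldsymbol f$ in $\boldsymbol z_1$. Since $\boldsymbol\phi_j=\sqrt{n/(1+t)}\,\mathbb E_\xi\boldsymbol f$, the first identity in (21) gives (19). ∎

*Proof of Theorem 4:* Add a first index $i$ to the quantities in Lemma 2, and let $\boldsymbol\phi=\sum_{i,j}\lambda_{ij}\boldsymbol\phi_{ij}$. Admissibility gives $\sum_{i,j}\alpha_{ij}\chi_{ijk}\le1$ for each $k$. By the triangle and Cauchy-Schwarz inequalities,

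$$\|\boldsymbol\phi^{[k]}\|^2\le\Big(\sum_{i,j}\lambda_{ij}\sqrt{\chi_{ijk}v_{ijk}}\Big)^2\le\sum_{i,j}\frac{\lambda_{ij}^2}{\alpha_{ij}}\,v_{ijk}=\sum_i\frac{C_i^2}{\kappa_i^2}\sum_jv_{ijk}.$$

Summing over $k$ and applying Lemma 1 shows that $\|\boldsymbol\phi\|^2$ is at most $\Lambda$ plus a bias term. By (17),

$$(1+s+\Lambda)(\boldsymbol x-\hat{\boldsymbol x})=\boldsymbol x-\sqrt s\,\boldsymbol z'-\boldsymbol\phi .$$

The squared norm of the right side is

$$1+s+\|\boldsymbol\phi\|^2-2(\boldsymbol\phi,\boldsymbol x)+2\sqrt s\,(\boldsymbol\phi,\boldsymbol z').$$

By Lemma 2, this is at most $1+s+\Lambda$ plus a bias term, which proves (18). ∎

### C. Proof of Theorem 2: Arbitrary learners

Fix $\kappa_i'>\kappa_i$. By Definition 2, there are learners such that, for all small $\eta$ and all large $n$, the $i$-th learner has $\kappa_n\le\kappa_i'$ within distance $\eta$ of $\mathcal S_i$. By Jensen's inequality, its bias is $O(n^{-1/2})$ uniformly there.

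Let $\mathcal O$ be the set of tuples $(\mathcal S_1',\dots,\mathcal S_l')$ with a common law of $X$, with $\|\mathcal S_i'-\mathcal S_i\|<\eta$, and with $0<t_i'<t_i$. Use as coordinates the common pair $(\beta_0',\sigma_X'^2)$ and the remaining free entries of each covariance matrix. Then $\mathcal O$ is open. It is nonempty, since slightly shrinking the cross-covariances lowers the SNRs.

Lowering the SNRs preserves (10). Theorem 4 therefore applies throughout $\mathcal O$, with $\Lambda$ replaced by the value $\Lambda'$ computed from $t_i'$ and $\kappa_i'$.

Average (18) against a fixed smooth probability density with compact support in $\mathcal O$. Integration by parts moves each derivative in the bias term onto a fixed smooth function, so the average of that term is $O(n^{-1/2})$. An infimum is at most an average, and hence

$$\limsup_{n\to\infty}\ \inf D_n(s)\le\sup_{\mathcal O}\frac1{1+s+\Lambda'},$$

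where the infimum is that of Definition 3. Letting $\eta\downarrow0$ and then $\kappa_i'\downarrow\kappa_i$ proves (11). ∎

## V. Numerical results

We evaluate the formulas for the source used in [2], which has $d=1$, $\sigma^2=4$, $\sigma_X^2=404$ and $t=100$. We take $\kappa=0.01$, so the excess generalization error is 0.5% above that of uncoded least squares.

By [2, eq. (20)], the scheme of [2] has asymptotic loss $2\sigma_\phi^2/\sigma^2$. The product of its loss and its gain is thus $2(1+t)=202$, whereas the optimal product is at most $1$. The table gives mean squared errors in the units of $X$.

| $s$ | No message | Largest possible at loss $\kappa$ | Scheme of [2] at loss $\kappa$ |
|---|---|---|---|
| 150 | 2.675 | 1.788 | 0.020 |
| 200 | 2.010 | 1.342 | 0.020 |
| 400 | 1.007 | 0.806 | 0.020 |

With two covariates and the same SNR, $m=101$. Formula (6) then applies once $s$ exceeds $t$ by 0.011 dB. In the remaining window, including $s=t$, the product $\kappa\Gamma^\star$ lies between $101$ and $101.75$.

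## VI. Conclusion

For Gaussian sources, accurate regression forces reconstruction. We determined the largest distortion compatible with a given loss for all $s/t\ge1+1/(4m+2)$, over all encoders and learners. For one covariate, we also characterized all universal linear lower bounds on the gain in terms of inverse losses.

Two questions remain open. The first is the exact value of $\Gamma^\star$ in the window above $s=t$. In particular, for $d=1$ and $s=t$, we do not know whether it is positive at a fixed source and loss. The second is the effect of a rate constraint: the converses hold at every rate, but the matching encoders send real-valued messages.
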